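\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bb}[1]{{\mathbf{#1}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Kr}{\mathrm{Kr}}
\newcommand{\Mom}{\mathrm{Mom}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Asymptotic Eigenvalue Moment Formulas for Wishart-Type Random Matrices With a Bounded Variance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bb H$ be the element-wise product of a profile matrix and a matrix of i.i.d. zero-mean entries. Hwang expressed the almost sure limits of three moment sequences of $\bb H\bb H^\dag$ as sums over noncrossing partitions. This paper gives a short proof of that theorem under the conditions implicit in it: the variance profile converges boundedly, and the normalized entries have bounded moments of every order. The proof is an induction on the exponent, which shows that each power of the Hermitian dilation of $\bb H$ is entrywise close to a deterministic diagonal matrix. It yields the three limits, in mean and almost surely, at once. It needs no classification of closed walks, no separate variance estimate and no bound on the spectral norm. The unconditional formulas follow for random profiles whose columns are independent, identically distributed apart from one, and have enough moments. When the entries come from one infinite array, the almost sure limits for a bounded convergent profile are shown to need only finite moments of every order below four, and this condition cannot be weakened.
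\end{abstract}

\begin{IEEEkeywords}
Random matrix, variance profile, asymptotic eigenvalue moments (AEM), noncrossing partition, leave-one-out recursion.
\end{IEEEkeywords}

\section{Introduction}

In the vector channel $\bb y=\bb H\bb x+\bb w$, the weights and the performance of a reduced-rank receiver are functions of a few moments of the $N\times K$ channel matrix $\bb H$. Three kinds of moments occur: the normalized trace of $(\bb H\bb H^\dag)^m$, a diagonal entry of $(\bb H^\dag\bb H)^m$, and a quadratic form in the column of the desired user. Their large-system limits are referred to as asymptotic eigenvalue moments (AEM). For independent entries with a given bounded variance profile and moments of all orders, Hwang \cite[Theorem~1]{hwang08} wrote the three almost sure (a.s.) limits as sums over noncrossing partitions. This is the main theorem of \cite{hwang08}; the other results there are derived from it or from its proof.

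We give a short proof of this theorem, based on three observations.
\begin{itemize}
\item Deleting one row or one column of $\bb H$ gives an exact recursion for the powers of the Hermitian dilation of $\bb H$.
\item If the induction hypothesis covers the off-diagonal entries of these powers as well as the diagonal ones, then all random errors in the recursion are controlled by one elementary inequality.
\item The sum over noncrossing partitions satisfies the same recursion without errors, for every finite $N$.
\end{itemize}

Earlier work is reviewed next. In \cite{hwang08}, the expected moments are expanded over index patterns, the dominant patterns are found by merging vertices of a graph, and a.s. convergence is quoted from Wachter \cite{wachter78}. The simplest complete argument we know for the trace is the tree form of the moment method, as presented by Zhu \cite{zhu20}. It sorts closed walks into three classes, matches one class with labelled trees, removes the requirement that labels be distinct, and then counts quadruples of walks to get a.s. convergence. To reach Hwang's theorem along that route, one must also treat walks with a fixed starting point and translate trees into partitions. Recent estimates for bilinear forms in matrix powers likewise combine a walk expansion with a separate concentration bound \cite[Section~4]{geng26}. Our proof keeps only the counterpart of the translation step. One induction replaces all the counting, for the three sequences together.

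The closest method is that of Cottatellucci and M\"uller \cite{cm05}, continued with Debbah in \cite{cmd10}. They obtain the limits of the diagonal entries of matrix powers in CDMA models recursively, and the idea of an induction on the exponent is taken from them. In such an induction one must concentrate a quadratic form. The standard tool \cite[Lemma~B.26]{bs10} calls for a norm bound on a matrix power, which the diagonal entries of lower powers do not supply. Carrying the off-diagonal entries along makes both the tool and the bound unnecessary. This device is borrowed from proofs of local laws \cite{eyy12,ekyy13}, where it is applied to resolvents. There it has to be combined with a stability analysis of a fixed-point equation; for powers the recursion is explicit and no such analysis arises. Finally, the third observation is the classical Catalan decomposition, of which weighted versions appear in \cite[Theorem~3]{hwang08}, \cite[Lemma~2.2]{em19} and \cite{zhu20}.

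Section~\ref{sec:prelim} fixes the model and the assumptions. Section~\ref{sec:cond} states the theorem and the entrywise estimate behind it. Appendix~\ref{app:main} contains their entire proof. Sections~\ref{sec:uncond} and \ref{sec:heavy} draw consequences for random profiles and for heavy-tailed entries, neither of which is used in that proof. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\bb H=\bb M\odot\bb S$ be the element-wise product of two independent $N\times K$ matrices. We write $S_{i,j}=\zeta_{i,j}/\sqrt N$, where the $\zeta_{i,j}$ are i.i.d. copies of a complex variable $\zeta$ with mean zero and variance one. Limits are taken as $K,N\to\infty$ with $\beta_N:=K/N\to\beta<\infty$. Fix a column index $k$. Let $\bb h_k$ be that column of $\bb H$, and let $\bb H_{\sim k}$ consist of the other columns. The sequences of interest are
\[
\mu_m^{(N)}=\frac1N\tr\{(\bb H\bb H^\dag)^m\},\qquad
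\eta_{m,k}^{(N)}=((\bb H^\dag\bb H)^m)_{k,k},\qquad
\delta_{m,k}^{(N)}=\bb h_k^\dag(\bb H_{\sim k}\bb H_{\sim k}^\dag)^m\bb h_k .
\]

\begin{definition}[Conditional Variance Profile]
Given $\bb M$, put $V(i,j)=|M_{i,j}|^2$. Define step functions on $[0,1)^2$ and $[0,1)$ by
\[
v^{(N)}(x,y)=v_j^{(N)}(x)=V(i,j),\qquad \frac{i-1}N\le x<\frac iN,\quad \frac{j-1}K\le y<\frac jK .
\]
\end{definition}

We use two assumptions.
\begin{itemize}
\item[(A1)] The numbers $V(i,j)$ are bounded uniformly in $i,j,N$, and $v^{(N)}\to v$ and $v_k^{(N)}\to v_k$ almost everywhere.
\item[(A2)] For each $q$, the moment $\E|\zeta|^q$ is finite, and bounded in $N$ if the law of $\zeta$ varies with $N$.
\end{itemize}
Both make explicit what the statement in \cite{hwang08} requires. The profile is assumed there to converge to a bounded function. Pointwise convergence alone would not do: if $V(N,K)=N^3$ and all other $V(i,j)$ equal $1$, then $v=1$ but $\E\mu_1^{(N)}\to\infty$. Also, the AEM of every order are defined there as limits of expectations. Since
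\begin{equation}\label{eq:lower}
\mu_m^{(N)}\ge N^{-1}|H_{i,j}|^{2m},
\end{equation}
these expectations are finite, for $\bb M\ne\bb 0$, only if $\zeta$ has all moments. What remains true without (A2) is the subject of Section~\ref{sec:heavy}. Outside that section, nothing is assumed about the joint law of the matrices for different $N$.

\begin{definition}[Noncrossing Partition]
A partition of an ordered set is noncrossing if there are no $p<q<p'<q'$ with $p,p'$ in one block and $q,q'$ in another. The noncrossing partitions of $\{1,\dots,m\}$ form the set $NC(m)$. The blocks $B_1,\dots,B_{|\varpi|}$ of a partition $\varpi$ are numbered by their least elements, and ${\cal B}_\varpi(t)$ is the number of the block containing $t$.
\end{definition}

\begin{definition}[Kreweras Complement]
Order $2m$ points as $1,\bar1,2,\bar2,\dots,m,\bar m$. For $\varpi\in NC(m)$, the complement $\Kr(\varpi)$ is the coarsest partition $\sigma$ of the barred points such that $\varpi\cup\sigma$ is noncrossing.
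\end{definition}

Being noncrossing depends only on the cyclic order, so the $2m$ points may be placed on a circle. The only property of the complement that we quote is the block count \cite{kreweras72}, \cite[Lecture~9]{ns06}
\begin{equation}\label{eq:count}
|\varpi|+|\Kr(\varpi)|=m+1 .
\end{equation}

We write $\|Z\|_p=(\E|Z|^p)^{1/p}$. The notation $Z=\OO(\epsilon)$ means that $\|Z\|_p\le C_p\epsilon$ for every $p$, with $C_p$ independent of $N$ and of any matrix indices in $Z$. By H\"older's inequality, such bounds can be multiplied as well as added.

\section{Asymptotic Moments for a Given Profile}\label{sec:cond}

In this section a realization of $\bb M$ is fixed. Let $X_1,X_2,\dots,Y_1,Y_2,\dots$ be independent and uniform on $[0,1)$. For $\varpi\in NC(m)$, put ${\cal X}_{\varpi;i}=\{X_{{\cal B}_{\Kr(\varpi)}(\bar t)}:t\in B_i\}$ and
\begin{equation}\label{eq:W}
W_\varpi=\prod_{i=1}^{|\varpi|}\prod_{x\in{\cal X}_{\varpi;i}}v(x,Y_i)
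=\prod_{t=1}^m v\bigl(X_{{\cal B}_{\Kr(\varpi)}(\bar t)},Y_{{\cal B}_\varpi(t)}\bigr).
\end{equation}
The two products agree: if $t<u$ share a block, then $\bar t$ and $\bar u$ cannot, because $t<\bar t<u<\bar u$. Let $W_{\varpi,k}$ be the same product with $v(\cdot,Y_1)$ replaced by $v_k(\cdot)$.

\begin{theorem}[Theorem 1 of \cite{hwang08}]\label{thm:main}
Assume (A1) and (A2). For every $m\ge1$, the sequences $\mu_m^{(N)}$, $\eta_{m,k}^{(N)}$ and $\delta_{m,k}^{(N)}$ converge a.s., and their expectations converge, to
\begin{align*}
\hat\mu_m&=\sum_{\varpi\in NC(m)}\beta^{|\varpi|}\,\E\{W_\varpi\},\\
\hat\eta_{m,k}&=\sum_{\varpi\in NC(m)}\beta^{|\varpi|-1}\,\E\{W_{\varpi,k}\},\\
\hat\delta_{m,k}&=\sum_{\varpi\in NC(m)}\beta^{|\varpi|}\,\E\{v_k(X_1)W_\varpi\},
\end{align*}
respectively.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The three statements are instances of one estimate for the Hermitian dilation
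\[
\bb A=\begin{bmatrix}\bb 0&\bb H\\ \bb H^\dag&\bb 0\end{bmatrix}.
\]
Each index of $\bb A$ stands for a row or a column of $\bb H$, and is called a row index or a column index accordingly. Put $s_{ab}=\E|A_{ab}|^2$, and define $g_0(a)=1$, $g_1(a)=0$ and
\begin{equation}\label{eq:g}
g_\ell(a)=\sum_{r=0}^{\ell-2}g_{\ell-2-r}(a)\sum_b s_{ab}\,g_r(b),\qquad \ell\ge2 .
\end{equation}
Let $\bb A_T$ be the principal submatrix obtained by deleting a set $T$ of indices. For $a\notin T$, list the index $a$ first and write
\begin{equation}\label{eq:block}
\bb A_T=\begin{bmatrix}0&\bb h^\dag\\ \bb h&\bb B\end{bmatrix},\qquad \bb B=\bb A_{T\cup\{a\}} .
\end{equation}

\begin{theorem}\label{thm:entry}
Let $\bb H$ be any $N\times K$ matrix with independent zero-mean entries, where $K=O(N)$. Suppose that, for some $\epsilon=\epsilon_N\in[N^{-1/2},1]$,
\begin{equation}\label{eq:mom}
\E|H_{i,j}|^q\le C_q\,\epsilon^{q-2}/N\qquad\text{for every even }q\ge2 .
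\end{equation}
Then, for all $\ell\ge0$ and $a,b\notin T$,
\begin{align}
(\bb A_T^\ell)_{ba}&=g_\ell(a)\,1_{\{a=b\}}+\OO(\epsilon),\label{eq:entry}\\
\bb h^\dag\bb B^\ell\bb h&=\sum_c s_{ac}\,g_\ell(c)+\OO(\epsilon).\label{eq:form}
\end{align}
The implied constants depend only on $p$, $\ell$, $|T|$, the $C_q$ and the bound on $K/N$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Under (A1) and (A2), condition (\ref{eq:mom}) holds with $\epsilon=N^{-1/2}$, and Theorem~\ref{thm:main} needs only this case. The general condition, modelled on \cite{ekyy13}, costs nothing in the proof.

\section{Unconditional AEM}\label{sec:uncond}

Now let $\bb M$ be random. The next theorem gives the formulas of \cite[Theorem~4]{hwang08}. It does not assume (A1), so the realized profiles may be unbounded and need not converge. We write $\E_{\pmb X}$ for the expectation over $X_1,X_2,\dots$ alone.

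\begin{theorem}\label{thm:uncond}
Assume (A2) and fix $m\ge1$. Let the columns of $\bb M$ be independent, and let those other than the $k$-th be identically distributed. Suppose that $\E\{V(i,j)^{12(m+1)}\}$ is uniformly bounded. Suppose also that, for $n\le m$ and almost all $x_1,\dots,x_n$, the moment $\E\{v_j^{(N)}(x_1)\cdots v_j^{(N)}(x_n)\}$ tends to $\Mom_z(x_1,\dots,x_n)$ if $j\ne k$, and to $\Mom_{z_k}(x_1,\dots,x_n)$ if $j=k$. Then the expectations of $\mu_m^{(N)}$, $\eta_{m,k}^{(N)}$ and $\delta_{m,k}^{(N)}$ converge to
\begin{align*}
\mu_m&=\sum_{\varpi\in NC(m)}\beta^{|\varpi|}\,\E_{\pmb X}\Bigl\{\prod_{i=1}^{|\varpi|}\Mom_z({\cal X}_{\varpi;i})\Bigr\},\\
\eta_{m,k}&=\sum_{\varpi\in NC(m)}\beta^{|\varpi|-1}\,\E_{\pmb X}\Bigl\{\Mom_{z_k}({\cal X}_{\varpi;1})\prod_{i=2}^{|\varpi|}\Mom_z({\cal X}_{\varpi;i})\Bigr\},\\
\delta_{m,k}&=\sum_{\varpi\in NC(m)}\beta^{|\varpi|}\,\E_{\pmb X}\Bigl\{\Mom_{z_k}(X_1)\prod_{i=1}^{|\varpi|}\Mom_z({\cal X}_{\varpi;i})\Bigr\}.
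\end{align*}
Moreover, $\mu_m^{(N)}\to\mu_m$ a.s. If the $k$-th column of $\bb M$ is deterministic, then also $\eta_{m,k}^{(N)}\to\eta_{m,k}$ and $\delta_{m,k}^{(N)}\to\delta_{m,k}$ a.s.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:uncond}.
\end{IEEEproof}

The last proviso cannot be dropped. If $V(i,k)=R$ for all $i$, with $R$ bounded and random, then $\eta_{1,k}^{(N)}$ tends to $R$ and not to $\E R$. For a random $k$-th column, the second and third formulas of \cite[Theorem~4]{hwang08} must therefore be read as ensemble averages.

\section{Application to Heavy-Tailed Entries}\label{sec:heavy}

When (A2) fails, one can still ask about the expectations that remain finite, and about a.s. convergence alone.

\begin{theorem}\label{thm:heavy}
Assume (A1). Let the $\zeta_{i,j}$, $i,j\ge1$, form one infinite i.i.d. array with mean zero and variance one, used for all $N$.
\begin{enumerate}
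\item If $\E|\zeta|^{2m}<\infty$, the three expectations of order $m$ converge as in Theorem~\ref{thm:main}.
\item If $\E|\zeta|^q<\infty$ for every $q<4$, the three a.s. limits of Theorem~\ref{thm:main} hold for every $m$.
\item If $\E|\zeta|^q=\infty$ for some $q<4$, and if $V\equiv1$ and $\beta>0$, then for some $m$ the sequence $\mu_m^{(N)}$ is a.s. unbounded.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:heavy}.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

For a bounded profile and entries with all moments, every power of the dilation of $\bb H$ is entrywise within $\OO(N^{-1/2})$ of a deterministic diagonal matrix. This statement is stronger than the convergence of the three moment sequences, and it is easier to prove, because it supplies exactly what its own induction step needs. The noncrossing partitions enter only at the end, as the explicit solution of the recursion for the diagonal.

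\appendices

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:entry}}\label{app:main}

\subsection{A Moment Inequality}

The following is a crude form of the Burkholder--Rosenthal inequality \cite{burkholder73}, and it has a direct proof.

\begin{lemma}\label{lem:sum}
Let $p\ge2$ be even, and let $\alpha_b,\xi_b$, $1\le b\le n$, have finite $p$-th moments. Suppose that each $\xi_b$ has mean zero and is independent of $(\alpha_1,\dots,\alpha_b,\xi_1,\dots,\xi_{b-1})$. With $w_b=2^p\,\E\{|\xi_b|^2+|\xi_b|^p\}$,
\[
\E\Bigl|\sum_b\alpha_b\xi_b\Bigr|^p\le\exp\Bigl(\sum_b w_b\Bigr)\max_b\E|\alpha_b|^p .
\]
\end{lemma}
\begin{IEEEproof}
Scale so that the maximum is $1$, and let $Z_b$ be the $b$-th partial sum. Expand $|Z_{b-1}+\alpha_b\xi_b|^p$ into $2^p$ monomials in the two summands and their conjugates. One monomial is $|Z_{b-1}|^p$. Those containing just one factor $\xi_b$ or $\xi_b^*$ have mean zero. Each of the others has modulus at most $(|Z_{b-1}|^p+|\alpha_b|^p)(|\xi_b|^2+|\xi_b|^p)$. Hence $1+\E|Z_b|^p\le(1+w_b)(1+\E|Z_{b-1}|^p)$, and iteration gives the claim.
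\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:entry}}

Split the $a$-th column of $\bb A_T^\ell$ into its diagonal entry $d_\ell$ and the remaining vector $\bb u_\ell$. By (\ref{eq:block}), we have $d_{\ell+1}=\bb h^\dag\bb u_\ell$ and $\bb u_{\ell+1}=d_\ell\bb h+\bb B\bb u_\ell$, with $d_0=1$ and $\bb u_0=\bb 0$. Thus, for $\ell\ge1$,
\begin{equation}\label{eq:exact}
\bb u_\ell=\sum_{r=0}^{\ell-1}d_{\ell-1-r}\,\bb B^r\bb h,\qquad
d_\ell=\sum_{r=0}^{\ell-2}d_{\ell-2-r}\,\bb h^\dag\bb B^r\bb h .
\end{equation}

The entries $h_b$ of $\bb h$ are independent of one another and of $\bb B$. By (\ref{eq:mom}), $h_b=\OO(\epsilon)$ and $s_{ab}=O(1/N)$; in particular, each $g_\ell$ is bounded. Also by (\ref{eq:mom}), every even moment of the zero-mean variables $h_b$ and $(|h_b|^2-s_{ab})/\epsilon$ is $O(1/N)$. So Lemma~\ref{lem:sum} applies to either family with a bounded exponential factor.

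We prove (\ref{eq:entry}) by induction on $\ell$, for all $T$ at once. It is trivial for $\ell=0$. Suppose it holds for all exponents $r<\ell$, and put $\bb P=\bb B^r$ for such an $r$. Since $\bb B=\bb A_{T\cup\{a\}}$, we have $P_{bb}=g_r(b)+\OO(\epsilon)$, and $P_{bc}=\OO(\epsilon)$ for $b\ne c$. Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:linear}
(\bb P\bb h)_b=P_{bb}h_b+\sum_{c\ne b}P_{bc}h_c=\OO(\epsilon).
\end{equation}
Next, since $\bb P$ is Hermitian,
\[
\bb h^\dag\bb P\bb h=\sum_b s_{ab}P_{bb}
+\epsilon\sum_b P_{bb}\frac{|h_b|^2-s_{ab}}{\epsilon}
+2\,\mathrm{Re}\sum_b\Bigl(\sum_{c<b}P_{bc}h_c\Bigr)h_b^* .
\]
The second term is $\OO(\epsilon)$ by Lemma~\ref{lem:sum}. So is the third, by the lemma applied to the inner sum and then to the outer sum. The first term is $\sum_b s_{ab}g_r(b)+\OO(\epsilon)$, and restoring the deleted indices to this sum changes it by $O(1/N)$. This proves (\ref{eq:form}) for the exponent $r$.

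Now substitute (\ref{eq:linear}), (\ref{eq:form}) and $d_r=g_r(a)+\OO(\epsilon)$, for $r<\ell$, into (\ref{eq:exact}). The entries of $\bb u_\ell$ are $\OO(\epsilon)$, and comparison with (\ref{eq:g}) gives $d_\ell=g_\ell(a)+\OO(\epsilon)$. This completes the induction, which has established (\ref{eq:form}) for every exponent along the way. \hfill$\blacksquare$

\subsection{Solution of the Recursion}

Call a partition of $\{0,1,\dots,2m\}$ \emph{admissible} if it is noncrossing, the two endpoints share a block, and no block mixes even and odd numbers. For $m\ge1$, wrap $0,\dots,2m$ once around the circle $1,\bar1,\dots,m,\bar m$, starting at any point. The admissible partitions become the noncrossing unions $\varpi\cup\sigma$, in which $\sigma$ refines $\Kr(\varpi)$. By (\ref{eq:count}), they have at least $m+1$ blocks. Those with exactly $m+1$ blocks, which we call \emph{tight}, are precisely the partitions $\varpi\cup\Kr(\varpi)$. For $m=0$ the only partition is tight.

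A \emph{labelling} of a tight partition is a sequence $a_0,\dots,a_{2m}$ that alternates between row and column indices and is constant on blocks. Different blocks may carry the same label. Its \emph{weight} is the product of $s_{a_ta_{t+1}}$ over the steps $t\to t+1$ that leave a column index.

\begin{lemma}\label{lem:nc}
The total weight of all labelled tight partitions of $\{0,\dots,2m\}$ with $a_0=a$ is $g_{2m}(a)$.
\end{lemma}
\begin{IEEEproof}
Both sides equal $1$ for $m=0$. For $m\ge1$, let $2r+2$ be the first positive element in the block of $0$. Put $I=\{1,\dots,2r+1\}$ and $J=\{2r+2,\dots,2m\}$. As there are no crossings, $I$ is a union of blocks. The endpoints of $I$ share a block. Otherwise we could merge their blocks, since any block crossing the union would already cross one of the two, and we would get an admissible partition with only $m$ blocks.

Thus the restrictions to $I$ and $J$ are admissible, after translation. They have at least $r+1$ and $m-r$ blocks, and $m+1$ blocks in all, so both are tight. Conversely, any tight partitions of $I$ and $J$ give a tight partition when $0$ is added to the block of $2r+2$.

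A labelling has $a_0=a_{2r+2}=a$ and $a_1=a_{2r+1}=b$ for some $b$. Exactly one of the steps $0\to1$ and $2r+1\to2r+2$ leaves a column index, and it contributes $s_{ab}$. All other steps lie within $I$ or within $J$. By induction, the total weight is
\[
\sum_{r=0}^{m-1}\sum_b s_{ab}\,g_{2r}(b)\,g_{2m-2-2r}(a).
\]
This equals $g_{2m}(a)$, because (\ref{eq:g}) gives $g_\ell=0$ for odd $\ell$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

The matrix $\bb A^{2m}$ has diagonal blocks $(\bb H\bb H^\dag)^m$ and $(\bb H^\dag\bb H)^m$. For $T=\emptyset$ and $a$ the column index $k$, we also have $\bb h^\dag\bb B^{2m}\bb h=\delta_{m,k}^{(N)}$. By Theorem~\ref{thm:entry} with $\epsilon=N^{-1/2}$, the three sequences are therefore within $\OO(\epsilon)$ of
\[
\frac1N\sum_i g_{2m}(i),\qquad g_{2m}(k),\qquad \frac1N\sum_i V(i,k)\,g_{2m}(i),
\]
where $i$ runs over the row indices.

Apply Lemma~\ref{lem:nc}, starting the wrap at $\bar1$ for $g_{2m}(i)$ and at $1$ for $g_{2m}(k)$. In both cases the blocks of $\varpi$ carry column indices, the blocks of $\Kr(\varpi)$ carry row indices, and the weighted steps are $t\to\bar t$. So the weight is $N^{-m}$ times the last product in (\ref{eq:W}), formed with $v^{(N)}$ and evaluated in the cells given by the labels. A sum over a column label is $K$ times an expectation over its variable $Y_j$, and a sum over a row label is $N$ times an expectation over its variable $X_j$. Marking by a superscript the products formed with $v^{(N)}$ and $v_k^{(N)}$, and using (\ref{eq:count}), we obtain
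\begin{equation}\label{eq:finite}
\begin{aligned}
\mu_m^{(N)}&=\sum_{\varpi}\beta_N^{|\varpi|}\,\E\{W_\varpi^{(N)}\}+\OO(\epsilon),\\
\eta_{m,k}^{(N)}&=\sum_{\varpi}\beta_N^{|\varpi|-1}\,\E\{W_{\varpi,k}^{(N)}\}+\OO(\epsilon),\\
\delta_{m,k}^{(N)}&=\sum_{\varpi}\beta_N^{|\varpi|}\,\E\{v_k^{(N)}(X_1)W_\varpi^{(N)}\}+\OO(\epsilon).
\end{aligned}
\end{equation}
By (A1) and bounded convergence, the sums tend to $\hat\mu_m$, $\hat\eta_{m,k}$ and $\hat\delta_{m,k}$. The errors have fourth moments $O(N^{-2})$, which are summable, so they tend to zero a.s. and in mean. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:uncond}}\label{app:uncond}

Let $\Lambda=\max\{1,\max_{i,j}V(i,j)\}$. Then $\E\Lambda^{12(m+1)}=O(N^2)$, so $\|\Lambda^{m+1}\|_4=O(N^{1/6})$. The derivation of (\ref{eq:finite}) used the bound on the profile but not its convergence. Given $\bb M$, it therefore applies to $\Lambda^{-1/2}\bb H$, with constants that do not depend on $\bb M$. Undoing the scaling multiplies the errors by at most $\Lambda^{m+1}$. Their unconditional fourth moments are thus $O(N^{-4/3})$, and they tend to zero a.s. and in mean.

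For $|\varpi|=l$, the term of $\varpi$ in the first line of (\ref{eq:finite}) is
\[
N^{-l}\sum_{j_1,\dots,j_l=1}^K\Phi(j_1,\dots,j_l),\qquad
\Phi(j_1,\dots,j_l)=\E_{\pmb X}\Bigl\{\prod_{i=1}^l\prod_{x\in{\cal X}_{\varpi;i}}v_{j_i}^{(N)}(x)\Bigr\}.
\]
By H\"older's inequality, $\|\Phi\|_4$ is bounded. Discard the $O(N^{l-1})$ tuples that contain $k$ or repeat an index; the discarded part has fourth moment $O(N^{-4})$. In each remaining tuple the columns are independent, so the expectation over $\bb M$ factors. Bounded convergence now gives the formula for $\mu_m$.

In the fourth central moment of the remaining sum, four tuples contribute only if each shares an index with another. They then contain at most $4l-2$ distinct indices. This moment is therefore $O(N^{-2})$, which proves a.s. convergence.

For $\eta_{m,k}^{(N)}$, fix $j_1=k$, replace $N^{-l}$ by $N^{1-l}$, and argue with the tuples $(j_2,\dots,j_l)$. For $\delta_{m,k}^{(N)}$, insert the factor $v_k^{(N)}(X_1)$ in $\Phi$. The expectations factor as before. When the $k$-th column is deterministic, the bound on the fourth central moment is also unchanged. \hfill$\blacksquare$

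\section{Proof of Theorem~\ref{thm:heavy}}\label{app:heavy}

\subsection{Proof of Part 1)}

Each of the three quantities is a polynomial of degree at most $2m$ in each pair $(\zeta_{i,j},\zeta_{i,j}^*)$. Its expectation therefore depends only on the moments of $\zeta$ up to order $2m$. Tchakaloff's theorem \cite[Theorem~2]{bt06} states that a probability law on $\mathbb R^d$ with finite moments up to a given order shares those moments with a finitely supported law. Replace the law of $\zeta$ by such a law and apply Theorem~\ref{thm:main}.

\subsection{Proof of Part 2)}

Here $|\cdot|_p$ is the $\ell^p$ norm of a vector, $\|\cdot\|$ is the spectral norm, and $\bb e_a$ is a coordinate vector. We write $Z\prec Z'$ if, a.s., $Z=O(N^\theta Z')$ for every $\theta>0$, uniformly in all indices.

Call $\zeta_{i,j}$ \emph{large} if $|\zeta_{i,j}|>N^{2/5}$. The moment of order $15/4$ shows that this event has probability $O(N^{-3/2})$, and that $\E\{\zeta1_{\rm large}\}=O(N^{-11/10})$. Write $\zeta=\tilde\zeta+\zeta1_{\rm large}-\E\{\zeta1_{\rm large}\}$, and accordingly $\bb A=\tilde{\bb A}+\bb D+\bb D_0$. Then $\|\bb D_0\|=O(N^{-3/5})$.

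The variable $\tilde\zeta$ has mean zero, modulus at most $2N^{2/5}$, and variance tending to one. So Theorem~\ref{thm:entry} applies to $\tilde{\bb A}$ with $\epsilon=N^{-1/10}$. Its profile has the same limits $v$ and $v_k$, and (\ref{eq:finite}), with twelfth moments in place of fourth, gives the three a.s. limits for $\tilde{\bb A}$. By Markov's inequality and a union bound, all entries of $\tilde{\bb A}^r-\diag(g_r)$ are $\prec N^{-1/10}$ in modulus. This has two consequences. First, $\|\tilde{\bb A}\|^{2r}\le\tr\tilde{\bb A}^{2r}=O(N)$ a.s. for every $r$, so $\|\tilde{\bb A}\|\prec1$. Second, write $\tilde{\bb A}^r\bb e_a=d\,\bb e_a+\bb u$ with $u_a=0$. Since $|\bb u|_2^2\le(\tilde{\bb A}^{2r})_{aa}$,
\begin{equation}\label{eq:flat}
|d|\prec1,\qquad |\bb u|_4\le(|\bb u|_\infty|\bb u|_2)^{1/2}\prec N^{-1/20}.
\end{equation}

The probability that some row or column contains five large entries is $O(N^6N^{-15/2})$, which is summable. Hence, a.s. for large $N$, each row and column of $\bb D$ has at most four nonzero entries. For every $0<q<4$, the strong law gives $\sum|\zeta_{i,j}|^4\le(\sum|\zeta_{i,j}|^q)^{4/q}=O(N^{8/q})$, where the sums run over the $N\times K$ matrix. Thus $Q:=\sum_{a,b}|D_{ab}|^4\prec1$. Two applications of the Cauchy--Schwarz inequality give, for every vector $\bb y$,
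\begin{equation}\label{eq:sparse}
|\bb D\bb y|_2^2\le4\sum_{a,b}|D_{ab}|^2|y_b|^2\le8\,Q^{1/2}|\bb y|_4^2 .
\end{equation}
In particular $\|\bb D\|\prec1$, and so $\|\bb A\|\prec1$. From (\ref{eq:flat}), (\ref{eq:sparse}) and the identity $\bb A^m-\tilde{\bb A}^m=\sum_{r<m}\bb A^{m-1-r}(\bb D+\bb D_0)\tilde{\bb A}^r$, we get
\[
|(\bb A^m-\tilde{\bb A}^m)\bb e_a|_2\prec|\bb D\bb e_a|_2+N^{-1/20}.
\]

For the column index $k$, we have $\bb D\bb e_k=\bb 0$ eventually, because $\sum_{i\le N}|\zeta_{i,k}|^3=O(N)$ a.s. On average over all indices,
\[
\frac1N\sum_a|\bb D\bb e_a|_2^2\le\frac1N\bigl(4(N+K)Q\bigr)^{1/2}\prec N^{-1/2}.
\]
Now $\eta_{m,k}^{(N)}=|\bb A^m\bb e_k|_2^2$ and $\mu_m^{(N)}=N^{-1}\sum_i|\bb A^m\bb e_i|_2^2$. By the triangle inequality, these have the same limits for $\bb A$ as for $\tilde{\bb A}$. Finally, (\ref{eq:exact}) gives $\eta_{m+1,k}^{(N)}=\sum_{r=0}^m\eta_{m-r,k}^{(N)}\delta_{r,k}^{(N)}$ with $\eta_{0,k}^{(N)}=1$. So $\delta_{m,k}^{(N)}$ is a fixed polynomial in $\eta_{1,k}^{(N)},\dots,\eta_{m+1,k}^{(N)}$, and its limit is also the same for both matrices.

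\subsection{Proof of Part 3)}

Choose $m$ so large that $\E|\zeta|^{4m/(m+1)}=\infty$. Then, for every integer $L\ge1$,
\[
\sum_n(2n-1)\Pr\{|\zeta|^{2m}>Ln^{m+1}\}=\infty .
\]
By the second Borel--Cantelli lemma, a.s. infinitely many pairs $(i,j)$ satisfy $|\zeta_{i,j}|^{2m}>Ln^{m+1}$ with $n=\max(i,j)$. Fix an integer $c>\max(1,1/\beta)$. For large $n$, such an entry belongs to the matrix with $N=cn$ rows, and (\ref{eq:lower}) gives $\mu_m^{(N)}\ge Lc^{-m-1}$. Since $L$ is arbitrary, the sequence is a.s. unbounded. \hfill$\blacksquare$

\end{document}
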